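# Worst-Case Accuracy of Linear Response Variational Bayes for Smooth, Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear response variational Bayes (LRVB) corrects the covariances of mean field variational Bayes (MFVB) by differentiating the fitted means under a perturbation of the posterior. The correction is exact for normal posteriors, but little is known about its error otherwise. We find its worst-case error, up to universal constants, for fully factorized approximations to smooth, strongly log-concave posteriors with condition number $\kappa$ in dimension $D\ge2$. The largest factor by which LRVB underestimates a variance is $\min\{\kappa,D\sqrt{\kappa\log(e+\kappa/D^2)}\}$. The largest factor by which it overestimates one is $\kappa\min\{1,D^2/\log(e\kappa)\}$. We then ask how far the method can be improved. A finite perturbation of suitable size estimates any given variance within a factor $O(D)$, whatever the value of $\kappa$. Among all estimators that use only the MFVB fits under tilts of the parameter of interest, the best worst-case factor has order $\min\{D,\sqrt\kappa\}$. The lower bound comes from two posteriors whose fits agree exactly under every such tilt.

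## 1 Introduction

Bayesian analyses of large data sets often replace sampling with optimization. *Mean field variational Bayes* (MFVB) does so by fitting a product distribution to the posterior. Its means are often useful, but its variances can be far from the truth even when the posterior is normal [1, 2, 3].

Giordano and Broderick [4] proposed to recover covariances from the means. If the posterior is tilted by $e^{t^T\theta}$, the derivative of its mean at $t=0$ is its covariance. *Linear response variational Bayes* (LRVB) reports the derivative of the MFVB mean instead. The method builds on linear response ideas in machine learning [5, 6, 7] and has since been developed for general models [8, 9, 10]. It is exact for normal posteriors [4]. In general it is justified by assuming that the MFVB means and their derivatives are approximately correct [9, Condition 1].

We ask how large the error can be without that assumption. Log-concave posteriors are a favorable test, since they have one mode and, under strong log-concavity, one MFVB solution [11]. Sheng, Wu, González-Sanz and Nutz [12] proved that this solution is differentiable under perturbations. When the Hessian of the negative log posterior lies between $I$ and $\kappa I$, their formula places the LRVB covariance between $I/\kappa$ and $I$. The true covariance and the uncorrected MFVB covariance lie in the same range. We know of no general non-asymptotic guarantee for this class better than the resulting factor $\kappa$.

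We determine the worst case for fully factorized approximations, up to constants, for every $\kappa$ and every dimension $D\ge2$. For fixed $D$ and large $\kappa$, the orders are as follows.

| Method | Worst underestimate | Worst overestimate |
|---|---|---|
| MFVB | $\kappa$ | $1$ |
| LRVB | $\sqrt{\kappa\log\kappa}$ | $\kappa/\log\kappa$ |
| Finite perturbation (Section 4) | $1$ | $1$ |

Thus LRVB provably reduces the underestimation it was designed to fix, but it can introduce a much larger error in the other direction. Section 3 gives the dependence on $D$ and shows that the same rates hold within the conditionally conjugate models of [4]. Section 4 finds the best worst-case accuracy of any method that perturbs the parameter of interest and refits. Section 5 applies the examples to influence scores.

## 2 Mean field variational Bayes for log-concave posteriors

We suppress the data and write the posterior as $p(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^D$. Let $\mathcal P(D,\kappa)$ be the set of posteriors with $U\in C^2$ and
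$$I\preceq\nabla^2U(\theta)\preceq\kappa I\qquad\text{for all }\theta .$$
Multiplying $\theta$ by a scalar does not change ratios of variances, so only the ratio of the two Hessian bounds matters. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

For $t\in\mathbb R^D$, let $p_t\propto p\,e^{t^T\theta}$. Let $q_t$ minimize $\mathrm{KL}(\cdot\,\|\,p_t)$ over all products of $D$ univariate distributions, let $m_t$ be its mean, and write $q=q_0$. By [11, Theorem 1.1], $q$ exists and is unique. It is also the only positive product density under which $U$ is integrable and
$$\log q_j(\theta_j)=-\mathbb E_q[U\mid\theta_j]+\text{const},\qquad j=1,\dots,D.\tag{1}$$

We compare the true, MFVB and LRVB covariances,
$$\Sigma:=\mathrm{Cov}_p\,\theta,\qquad V:=\mathrm{Cov}_q\,\theta,\qquad \hat\Sigma:=\frac{dm_t}{dt^T}\Big|_{t=0}.$$
MFVB can underestimate by order $\kappa$. For example, a bivariate normal with precisions $1$ and $\kappa$ along the two diagonals has $\Sigma_{11}/V_{11}=(\kappa+1)^2/(4\kappa)$. In the other direction, $V\preceq576D^2\Sigma$ throughout $\mathcal P(D,\kappa)$ (Lemma A.3).

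## 3 Linear response covariance errors

### 3.1 An example with no correction

We first show why some smoothness is needed. For $M\ge1$, consider the rhombus
$$K_M=\big\{\theta\in\mathbb R^2:\ |\theta_1-\theta_2|+|\theta_1+\theta_2|/M\le2\big\}.$$

**Proposition 3.1.** *Let $p$ be uniform on $K_M$. If $\|t\|_1<1/(2M)$, then $q_t\propto e^{t^T\theta}\,\mathbf 1\{\theta\in[-1,1]^2\}$. Hence $\hat\Sigma=V=I/3$, while $\Sigma_{11}=(1+M^2)/6$.*

The fitted square is held in place by the two obtuse corners. The posterior is log-concave and its MFVB mean is exact, yet no derivative of $m_t$ at zero carries any information about $M$. The proof is in Appendix B.1.

### 3.2 Underestimation

**Theorem 3.2.** *For all $D\ge2$ and $\kappa\ge1$,*
$$\sup_{p\in\mathcal P(D,\kappa)}\ \sup_{v\neq0}\ \frac{v^T\Sigma v}{v^T\hat\Sigma v}\ \asymp\ \min\Big\{\kappa,\ D\sqrt{\kappa\log(e+\kappa/D^2)}\Big\}.$$
*The lower bound holds with $v=e_1$.*

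In the worst-case example, the posterior slopes toward a steep wall. The narrow MFVB fit settles against the wall and responds only to the curvature there. Nuisance variables make the slope seen by MFVB up to order $D$ times the true marginal slope. Once $D\ge\sqrt\kappa$, the worst case is as bad as for uncorrected MFVB. Appendices A.2 and B.4 contain the proof.

The proof also bounds the truth in terms of the LRVB output. If $U\in C^2$ is strongly convex, with any constant, and $\nabla^2U\preceq LI$, then in operator norm
$$\|\Sigma\|\le CD^2L\,\|\hat\Sigma\|^2\log\big(e+L\|\hat\Sigma\|\big).\tag{2}$$

### 3.3 Overestimation

**Theorem 3.3.** *For all $D\ge2$ and $\kappa\ge1$,*
$$\sup_{p\in\mathcal P(D,\kappa)}\ \sup_{v\neq0}\ \frac{v^T\hat\Sigma v}{v^T\Sigma v}\ \asymp\ \kappa\min\Big\{1,\ \frac{D^2}{\log(e\kappa)}\Big\}.$$
*The lower bound holds with $v=e_1$ for an even posterior, whose MFVB mean is therefore exact. If $D^2\ge\log(e\kappa)$, this posterior also satisfies $V_{11}\asymp\Sigma_{11}$.*

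So in dimension as small as $\sqrt{\log\kappa}$, MFVB can have the right mean and a marginal variance of the right order, and LRVB can inflate that variance by order $\kappa$. Here the fit lies inside a small, nearly flat region and almost never reaches the walls around it. Appendices A.3 and B.5 contain the proof.

### 3.4 Exponential families

In [4], each complete conditional belongs to a finite-dimensional exponential family. Then $\hat\Sigma$ is a block of $(I-\tilde VH)^{-1}\tilde V$. Here $\tilde V$ is the variational covariance of the sufficient statistics, and $H$ is the expected Hessian of $\log p$ with respect to them. This structure does not improve the worst case.

**Proposition 3.4.** *The suprema in Theorems 3.2 and 3.3 have the same order when $U$ is restricted to be a quadratic plus a trigonometric polynomial. Such posteriors are conditionally conjugate in the sense of [4].*

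The number of sufficient statistics is finite, but we do not bound it. Details are in Appendix C.

## 4 Finite perturbations

An infinitesimal tilt explores only the region already covered by $q$. This suggests moving the fit a finite distance. For a unit vector $v$, let
$$\Delta(\tau):=v^T(m_{\tau v}-m_{-\tau v}).$$
Choose $\tau>0$ so that $\tau\Delta(\tau)=D$, and report the secant slope
$$\tilde\sigma^2:=\frac{\Delta(\tau)}{2\tau}.$$
This requires a monotone one-dimensional search, with two MFVB fits per step.

**Theorem 4.1.** *For every $p\in\mathcal P(D,\kappa)$, the step $\tau$ exists and is unique, and*
$$\frac1{800D}\le\frac{\tilde\sigma^2}{v^T\Sigma v}\le113D .$$
*If $p$ is normal, then $\tilde\sigma^2=v^T\Sigma v$.*

One might hope to remove the factor $D$ by using higher derivatives or the whole response curve. Call a positive number a *response estimator* of $\Sigma_{11}$ if it is a function of $D$, $\kappa$ and the family of distributions $(q_{\tau e_1})_{\tau\in\mathbb R}$. Examples are $V_{11}$, $\hat\Sigma_{11}$, and $\tilde\sigma^2$ with $v=e_1$. We place no limit on computation.

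**Theorem 4.2.** *For all $D\ge2$ and $\kappa\ge1$, there are $p^\sharp,p^\flat\in\mathcal P(D,\kappa)$ such that*
$$q^\sharp_{\tau e_1}=q^\flat_{\tau e_1}\ \text{ for all }\tau\in\mathbb R,\qquad \Sigma^\sharp_{11}\ge c\min\{D^2,\kappa\}\,\Sigma^\flat_{11}.$$
*Moreover, with the infimum taken over response estimators $s$,*
$$\inf_s\ \sup_{p\in\mathcal P(D,\kappa)}\ \max\Big\{\frac{s}{\Sigma_{11}},\frac{\Sigma_{11}}{s}\Big\}\ \asymp\ \min\{D,\sqrt\kappa\}.$$

The secant is therefore optimal in order when $D\le\sqrt\kappa$. When $D\ge\sqrt\kappa$, no response estimator improves on the worst-case order of the constant guess $\kappa^{-1/2}$.

Theorem 4.2 concerns tilts of $\theta_1$, but moderate tilts of the other coordinates barely separate the pair either. Put $\ell=\min\{D,\sqrt\kappa\}$. If $|(t_2,\dots,t_D)|\le c\sqrt\ell$, then the Wasserstein distance between the two fits satisfies
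$$W_2(q_t^\sharp,q_t^\flat)\le Ce^{-c\kappa\ell}.\tag{3}$$
Proofs are in Appendices A.4, B.2 and B.3.

## 5 Influence scores

The influence score of [4] is the derivative of a posterior mean with respect to a data point. Any $p\in\mathcal P(D,\kappa)$ is the posterior at $x=0$ for one observation $x\sim\mathcal N(\theta_1,2)$ and the proper log-concave prior proportional to $e^{-U+\theta_1^2/4}$. Changing $x$ tilts the posterior by $e^{x\theta_1/2}$. The influence of $x$ on the mean of $\theta_1$ is therefore $\Sigma_{11}/2$, and its LRVB estimate is $\hat\Sigma_{11}/2$.

It follows that LRVB influence scores can be wrong by the factors in Theorems 3.2 and 3.3. Perturbing the data and refitting MFVB, as in the experiments of [4], checks the derivative calculation but cannot detect this error. For the pair in Theorem 4.2, the refits agree for every value of $x$, while the true influences at $x=0$ differ by a factor of at least $c\min\{D^2,\kappa\}$.

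## 6 Conclusion

For fully factorized approximations to smooth, strongly log-concave posteriors, we have found the worst-case error of LRVB in both directions. A finite perturbation removes the dependence on the condition number. The remaining dependence on dimension cannot be removed by any method that sees only the fits under tilts of the parameter of interest. These are worst-case results, and they do not cover the mixture posteriors of [4], which are not log-concave. It would be useful to know which additional structure in applied models rules out our examples.

---

# Supplementary Material

## A Derivations

In this appendix $p\in\mathcal P(D,\kappa)$. We normalize $\min U=0$ and write $\mu=\mathbb E_p\theta$ and $A=\mathbb E_q\nabla^2U$. For a unit vector $v$, we write $\sigma^2=v^T\Sigma v$ and $\hat\sigma^2=v^T\hat\Sigma v$.

### A.1 Preliminaries

We use the following standard facts.

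* Marginals and convolutions of log-concave functions are log-concave (Prékopa's theorem).
* A real log-concave $X$ with standard deviation $s$ has density at most $1/s$ [13]. Hence $\mathbb E|X-a|\ge s/4$ for every $a$. It also satisfies $\mathrm{Var}f(X)\le12s^2\,\mathbb Ef'(X)^2$ [14].
* A density $e^{-u}$ with $\nabla^2u\succeq aI$ satisfies the Poincaré inequality $\mathrm{Var}f\le a^{-1}\mathbb E|\nabla f|^2$. Under it, a 1-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-ar^2/2}$ [15].

The last fact and the Cramér–Rao inequality give $I/\kappa\preceq\Sigma\preceq I$. By Eq. (1), $q=e^{-u}$ with $u=\sum_ju_j(\theta_j)$, where
$$u_j'=\mathbb E_q[\partial_jU\mid\theta_j],\qquad u_j''=\mathbb E_q[\partial_{jj}U\mid\theta_j]\in[1,\kappa].$$

We also use two results of [12], valid for strongly convex $C^2$ potentials with bounded Hessians. Their Theorem 2.1 says that if $U,\tilde U$ have MFVB solutions $q,\tilde q$ and $\nabla^2\tilde U\succeq aI$, then
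$$W_2(q,\tilde q)\le a^{-1}\|\nabla U-\nabla\tilde U\|_{L^2(q)}.\tag{4}$$

For the second, consider fields $f(\theta)=(f_1(\theta_1),\dots,f_D(\theta_D))$ with $f_j,f_j'\in L^2(q_j)$, and define
$$B(f,h):=\mathbb E_q[f^T\nabla^2U\,h]+\sum_j\mathbb E_q[f_j'h_j'].$$
Let $T_\tau$ be the coordinatewise increasing map from the standard normal to $q_{\tau v}$. Their Theorem 2.5, applied to $U-\tau v^T\theta$, says that $T_\tau$ is differentiable in $\tau$ in the Gaussian Sobolev space $H^1$. Its derivative at zero is $f\circ T_0$, where $f$ solves $B(f,h)=v^T\mathbb E_qh$ for all fields $h$. (We have changed variables by $T_0$, which is bi-Lipschitz by Caffarelli's contraction theorem.) Thus $\hat\Sigma v=\mathbb E_qf$, and Cauchy–Schwarz gives
$$v^T\hat\Sigma v=\max_{f\ne0}\frac{(v^T\mathbb E_qf)^2}{B(f,f)}.\tag{5}$$

**Lemma A.1.** *We have $A^{-1}\preceq\hat\Sigma\preceq I$. If $\nabla^2U\preceq bI$ and $\partial_{jj}U\ge a>0$ everywhere for all $j$, then $\hat\Sigma\preceq(2b/a)A^{-1}$.*

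*Proof.* Constant fields in Eq. (5) give the lower bound. Put $w=\mathbb E_qf$. Then $B(f,f)\ge|w|^2$, so $\hat\Sigma\preceq I$. Under the extra hypotheses $u_j''\ge a$, and the Poincaré inequality gives
$$w^TAw\le2\mathbb E_q[f^T\nabla^2Uf]+2b\,\mathbb E_q|f-w|^2\le(2b/a)B(f,f).\qquad\square$$

The next lemma is the known sub-Gaussian bound for a score function [16].

**Lemma A.2.** *If $\rho=e^{-u}$ is a density with $\nabla^2u\preceq bI$, then $\mathbb E_\rho e^{a^T\nabla u}\le e^{b|a|^2/2}$ for every vector $a$.*

*Proof.* Integrate the inequality $e^{-u(\theta-a)}\ge e^{-u(\theta)+a^T\nabla u(\theta)-b|a|^2/2}$. $\square$

The following lemma relates $q$ to the true covariance without reference to $\kappa$. For $p$, part (a) is classical [17]. Part (b) is a functional form of the ellipsoid bound for convex bodies in [18].

**Lemma A.3.**

*(a) Under both $p$ and $q$, and for every $a\in\mathbb R^D$, we have $\mathbb E[\nabla U^T(\theta-a)]=D$ and $\mathbb EU\le U(a)+D$. In particular, $\mathbb E\nabla U=0$ and $\mathbb EU\le D$.*

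*(b) For every $y\in\mathbb R^D$, $|v^T(y-\mu)|\le3\sigma(D+U(y))$.*

*(c) $V\preceq576D^2\Sigma$.*

*(d) $\mathbb E_q(\nabla U^T\Sigma\nabla U)^{1/2}\le12D$.*

*Proof.* (a) Integrate by parts in each coordinate. For $q$, this reads $\mathbb E_q[\partial_jU\,(\theta_j-a_j)]=\mathbb E_q[u_j'\,(\theta_j-a_j)]=1$. Convexity gives $U(\theta)\le U(a)+\nabla U(\theta)^T(\theta-a)$.

(b) Let $\lambda=1/(2D+2U(y))$ and $T\theta=(1-\lambda)\theta+\lambda y$. Since $U$ is convex and nonnegative, $p(T\theta)\ge e^{-\lambda U(y)}p(\theta)$. A change of variables and Jensen's inequality give
$$\sigma^2\ge(1-\lambda)^De^{-\lambda U(y)}\,\mathbb E_p\big(v^T(T\theta-\mu)\big)^2\ge\tfrac12\lambda^2\big(v^T(y-\mu)\big)^2.$$

(c) By (a) and (b), $\mathbb E_q|v^T(\theta-\mu)|\le6D\sigma$. Since $v^T\theta$ is log-concave under $q$, its standard deviation is at most $24D\sigma$.

(d) Draw $\theta\sim q$ and $\theta'\sim p$ independently, and let $X=\nabla U(\theta)^T(\theta'-\theta)$. Convexity gives $X\le U(\theta')$, so $\mathbb EX_+\le D$. By (a), $\mathbb EX=-D$. Hence $\mathbb E|X|\le3D$. Given $\theta$, the variable $X$ is log-concave with variance $\nabla U(\theta)^T\Sigma\nabla U(\theta)$, and its standard deviation is at most $4\mathbb E[|X|\mid\theta]$. $\square$

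### A.2 The upper bound on underestimation

**Proposition A.4.** *With $\beta=\kappa\|\Sigma\|$, we have $\Sigma\preceq38D\sqrt{\beta\log(e+\beta/D^2)}\;\hat\Sigma$.*

*Proof.* Fix $w$ with $w^T\Sigma^{-1}w=1$. Then $\kappa|w|^2\le\beta$, and Lemma A.3(d) gives $\mathbb E_q|\partial_wU|\le12D$. Let $s=\partial_wu$. Both $\partial_w^2U$ and $\partial_ws$ lie in $[0,\beta]$.

Put $T=\sqrt{\beta\log(e+\beta/D^2)}\ge\sqrt\beta$. Let $\chi$ equal $1$ on $[-T,T]$ and decrease linearly to $0$ over a further distance $\sqrt\beta$ on each side. Integration by parts gives
$$\mathbb E_q[\chi(s)\,\partial_w^2U]=\mathbb E_q\big[\partial_wU\,\big(s\chi(s)-\chi'(s)\,\partial_ws\big)\big]\le12D(T+2\sqrt\beta)\le36DT.$$
By Lemma A.2,
$$\mathbb E_q[(1-\chi(s))\,\partial_w^2U]\le\beta\,q(|s|>T)\le2\beta e^{-T^2/(2\beta)}\le2D\sqrt\beta .$$
Therefore $A\preceq38DT\,\Sigma^{-1}$. The claim follows from $\hat\Sigma\succeq A^{-1}$. $\square$

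Since $\beta\le\kappa$ and $\Sigma\preceq I\preceq\kappa\hat\Sigma$, this proves the upper bound in Theorem 3.2. For Eq. (2), put $b=\beta/D^2$ and $\hat b=\kappa\|\hat\Sigma\|\ge1$. Taking norms gives $b/\log(e+b)\le38^2\hat b^2$, so $b\le C\hat b^2\log(e+\hat b)$. Rescaling $\theta$ gives Eq. (2).

### A.3 The upper bound on overestimation

**Proposition A.5.** *We have $\hat\Sigma\preceq C\kappa D^2\,\Sigma/\log(e\kappa)$.*

*Proof.* By Eq. (5), choose $f$ with $B(f,f)=1$ and $v^T\mathbb E_qf=\hat\sigma$. Bobkov's inequality and Lemma A.3(c) give
$$\mathrm{Var}_q(v^Tf)\le12\sum_jv_j^2V_{jj}\,\mathbb E_qf_j'^2\le12\,v^TVv\le CD^2\sigma^2 .$$
If $\hat\sigma^2\le16\mathrm{Var}_q(v^Tf)$, we are done, because $\kappa\ge\log(e\kappa)$. Assume the opposite.

We replace $f$ by a constant field by conditioning on a noisy observation, as in stochastic localization [19]. Let $Y=\theta+\kappa^{-1/2}G$, where $\theta\sim q$ and $G$ is an independent standard normal vector. Given $Y$, the potential of $\theta$ has Hessian between $\kappa I$ and $2\kappa I$. Put $w_Y=\mathbb E[f\mid Y]$. The conditional Poincaré inequality gives $\kappa\,\mathbb E|f-w_Y|^2\le\sum_j\mathbb Ef_j'^2$. Hence
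$$\mathbb E[w_Y^T\nabla^2U\,w_Y]\le2B(f,f)=2.$$
By Chebyshev's and Markov's inequalities, each of the following fails with probability at most $1/4$:
$$v^Tw_Y\ge\hat\sigma/2,\qquad\mathbb E[w_Y^T\nabla^2U\,w_Y\mid Y]\le8,\qquad\mathbb E[U\mid Y]\le4D.$$
Fix a value of $Y$ for which all three hold. Write $w=w_Y$, and let $\rho=e^{-\tilde u}$ be the conditional density. Since $\nabla^2U\succeq I$, we have $|w|^2\le8$. The function $h=\partial_w^2U$ then lies in $[0,8\kappa]$, so $\mathbb E_\rho h^2\le64\kappa$.

We next show that $\rho$ can be moved along $w$ at little cost. Let $\Gamma(s)=\mathbb E_\rho U(\theta+sw)$. Convexity of $\tilde u$, Cauchy–Schwarz and Lemma A.2 give
$$\Gamma''(s)=\mathbb E_\rho\Big[h(\theta)\frac{\rho(\theta-sw)}{\rho(\theta)}\Big]\le\mathbb E_\rho\big[h\,e^{s\,\partial_w\tilde u}\big]\le8\sqrt\kappa\,e^{16\kappa s^2}.$$
Take $r^2=\log(e\kappa)/(64\kappa)$. For $|s|\le r$ we get $r^2\Gamma''(s)\le\frac18(e/\kappa)^{1/4}\log(e\kappa)\le1$. Thus
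$$\Gamma(r)+\Gamma(-r)\le2\Gamma(0)+1\le9D.$$
By Jensen's inequality, the points $y_\pm=\mathbb E_\rho\theta\pm rw$ satisfy $U(y_+)+U(y_-)\le9D$. Lemma A.3(b) now gives
$$r\hat\sigma\le v^T(y_+-y_-)\le33D\sigma.\qquad\square$$

Together with $\hat\Sigma\preceq I\preceq\kappa\Sigma$, this proves the upper bound in Theorem 3.3.

### A.4 The secant estimate

*Proof of Theorem 4.1.* Lemma A.1 applies to every $p_t$, so $2/\kappa\le\Delta'\le2$. Hence $\tau\Delta(\tau)$ increases continuously from $0$ to $\infty$, and the step is well defined. For a normal posterior $m_t=\mu+\Sigma t$ [4], so the secant is exact.

Write $m_\pm=m_{\pm\tau v}$. Apply Lemma A.3(a) and Jensen's inequality to the potentials $U\mp\tau v^T\theta$. Adding the two results and using $\tau\Delta=D$ gives, for all points $a_+,a_-$,
$$U(m_+)+U(m_-)+\tau v^T(a_+-a_-)\le U(a_+)+U(a_-)+3D.\tag{6}$$
First let both $a_\pm$ be the mode. Then $U(m_+)+U(m_-)\le3D$, and Lemma A.3(b) gives $\Delta\le15D\sigma$.

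Next let $a_\pm$ be two independent draws from $p$, ordered so that $v^T(a_+-a_-)\ge0$. Taking expectations in Eq. (6) gives $\tau\sigma/4\le5D$, that is, $\Delta\ge\sigma/20$. Both bounds in the theorem follow from $\tilde\sigma^2=\Delta^2/(2D)$. $\square$

## B Constructions

### B.1 The rhombus

*Proof of Proposition 3.1.* A product distribution with finite divergence is supported on a box $[a_1,b_1]\times[a_2,b_2]\subseteq K_M$. On a given box, the unique best choice is the normalized restriction of $p_t$, which is a product. We must therefore maximize $\int_{\rm box}e^{t^T\theta}d\theta$.

Put $\eta_1=2-(b_1-a_2)$, $\eta_2=2-(b_2-a_1)$ and $\eta=\eta_1+\eta_2$. The corner $(b_1,a_2)$ lies in $K_M$, so $|b_1+a_2|\le M\eta_1$. It follows that $|b_1-1|$ and $|a_2+1|$ are at most $M\eta_1$. The opposite corner gives the same bounds for $b_2,a_1$ with $\eta_2$.

Thus the increasing affine map from $[-1,1]^2$ to the box moves each coordinate by at most $M\eta$. The side lengths sum to $4-\eta$, so its Jacobian is at most $(1-\eta/4)^2\le e^{-\eta/2}$. Hence
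$$\int_{\rm box}e^{t^T\theta}d\theta\le e^{\eta(M\|t\|_1-1/2)}\int_{[-1,1]^2}e^{t^T\theta}d\theta .$$
The square lies in $K_M$ and is the only box with $\eta=0$, so it is the unique maximizer.

Finally, under $p$ we have $\theta_1=a+Mb$ with $(a,b)$ uniform on the unit $\ell_1$ ball. This gives $\Sigma_{11}=(1+M^2)/6$. $\square$

### B.2 An interaction that MFVB does not see

From now on $k=\kappa/16$. A potential with Hessian between $I/2$ and $8kI$ gives a member of $\mathcal P(D,\kappa)$ after rescaling. If an example uses fewer than $D$ coordinates, we add independent $\mathcal N(0,1/k)$ coordinates. We assume that $k$ exceeds a large universal constant. Otherwise all the claimed rates are bounded, and a normal posterior attains them.

For $z\in\mathbb R^{2n}$, define rotated coordinates and a quadratic potential by
$$\xi_j=\frac{z_{2j-1}-z_{2j}}{\sqrt2},\qquad y_j=\frac{z_{2j-1}+z_{2j}}{\sqrt2},\qquad Q(z)=\frac k2|\xi|^2+\frac12|y|^2 .$$
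Under $e^{-Q}$ the $y_j$ are standard normal. The MFVB solution is the much narrower $\nu=\mathcal N\big(0,\frac2{k+1}I\big)$.

We also need a smooth ramp. Let $g$ vanish on $(-\infty,0]$ and have $g''(s)=6s(1-s)\mathbf 1_{[0,1]}(s)$. Then $0\le g'\le1$, $g'=1$ on $[1,\infty)$, $0\le g''\le3/2$, and $s_+-\frac12\le g(s)\le s_+$. By Prékopa's theorem, $g$ is log-concave.

In the next lemma, $\alpha$ holds the parameters of interest and $z$ is a nuisance vector. The lemma nearly cancels a penalty $\phi$ in the true marginal of $\alpha$ while leaving the MFVB fits unchanged. It uses Hoeffding's projection [20]. The role of pure interactions in the bias of MFVB is studied in [21].

**Lemma B.1.** *There is a universal $n_0\ge6000$ such that the following holds for $n\ge n_0$ and $k\ge n^2$. Let $U_0(\alpha)$ and $\phi(\alpha)\ge0$ be $C^2$, with $I\preceq\nabla^2U_0\preceq2kI$, $0\preceq\nabla^2\phi\preceq kI$ and $|\nabla\phi|^2\le k$. Put $U^\flat(\alpha,z)=U_0(\alpha)+\phi(\alpha)+Q(z)$. Then there is a $C^2$ potential $U^\sharp$ with these properties.*

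*(i) $\nabla^2(U_0+Q)-\frac12I\preceq\nabla^2U^\sharp\preceq8kI$.*

*(ii) Under every linear tilt of $\alpha$, the potentials $U^\sharp$ and $U^\flat$ have the same MFVB solution.*

*(iii) The $\alpha$-marginal of $e^{-U^\sharp}$ is proportional to $\omega(\alpha)e^{-U_0(\alpha)}$, where $0<\omega\le1$ everywhere and $\omega\ge1/(2e)$ on $\{\phi\le n/2000\}$.*

*Proof.* Define
$$S(z)=\frac1{200}\Big(\sum_{j=1}^n(1-\cos y_j)-\frac n{10}\Big),\qquad\psi(\alpha,z)=g\big(S(z)-\phi(\alpha)\big).$$
We have $S\le n/100$, $|\nabla S|^2\le k$ and $\|\nabla^2S\|\le1/200$. Since $\phi\ge0$, the function $\psi$ and its first two derivatives vanish where $S\le0$. Everywhere,
$$0\le\psi\le n,\qquad|\nabla\psi|\le\sqrt{2k},\qquad\|\nabla^2\psi\|\le4k.$$

The event $S>0$ is very rare under $\nu$, even if one coordinate $z_i$ is fixed arbitrarily. The pair containing $z_i$ contributes at most $2$ to the sum. Since $1-\cos y\le y^2/2$, the other pairs must have $\sum y_j^2\ge n/10$. Because $\mathbb E_\nu e^{(k+1)y_j^2/8}=\sqrt2$,
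$$\nu(S>0\mid z_i)\le\nu(|y|^2\ge n/10)\le2^{n/2}e^{-kn/80}\le\epsilon:=e^{-kn/100}.\tag{7}$$

We remove the small part of $\psi$ that MFVB does see. Define
$$R(\alpha,z)=\sum_{i=1}^{2n}\mathbb E_\nu[\psi(\alpha,\cdot)\mid z_i]-(2n-1)\,\mathbb E_\nu\psi(\alpha,\cdot),\qquad U^\sharp=U^\flat+\psi-R.$$
By Eq. (7), $|R|\le4n^2\epsilon$, $|\nabla R|\le4n\sqrt{2k}\,\epsilon$ and $\|\nabla^2R\|\le16nk\epsilon$. For $n_0$ large, all three bounds are at most $1/4$.

For (i), evaluate $g'$ and $g''$ at $S-\phi$ and write
$$\nabla^2(\phi+\psi)=(1-g')\nabla^2\phi+g'\nabla^2S+g''\,\nabla(S-\phi)\nabla(S-\phi)^T .$$
This matrix lies between $-I/200$ and $4kI$, which gives (i).

For (ii), the definition of $R$ gives $\mathbb E_\nu[\psi-R\mid z_i]=0$ for every $i$, $z_i$ and $\alpha$. The MFVB solution for a tilt of $U^\flat$ in $\alpha$ has the form $q_\alpha\otimes\nu$. At this distribution, $\psi-R$ contributes zero to every one of the equations (1). The same distribution therefore solves those equations for the tilt of $U^\sharp$, and it is the MFVB solution by [11].

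For (iii), let $Z(a)=\mathbb E\,e^{-\max(a,S)}$, where the $y_j$ are now independent standard normals. This is nonincreasing in $a$. We have $\max(\phi,S)-\frac12\le\phi+\psi\le\max(\phi,S)$. The marginal is therefore proportional to $e^{-U_0}$ times a factor between $e^{-1/4}Z(\phi)$ and $e^{3/4}Z(\phi)$. Let $\omega$ be this factor divided by $e^{3/4}Z(0)$.

It remains to show that $Z(0)\le2Z(a_0)$ for $a_0=n/2000$. The event $S<a_0$ is the event $\sum_j(1-\cos y_j)<n/5$. Each summand lies in $[0,2]$ and has mean $1-e^{-1/2}>0.39$. Hoeffding's inequality and the bound $S\le n/100$ give
$$Z(0)-Z(a_0)\le\Pr(S<a_0)\le e^{-0.018n}\le e^{-n/100}\le Z(a_0).\qquad\square$$

In Appendices B.3 and B.4 we take
$$n=\min\{\lfloor D/2\rfloor-1,\lfloor\sqrt k\rfloor\},\qquad\lambda=\begin{cases}n/6000&\text{if }n\ge n_0,\\1&\text{otherwise.}\end{cases}$$
In both cases $1\le\lambda\le\min\{D,\sqrt k\}$ and $\lambda\asymp\min\{D,\sqrt\kappa\}$.

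### B.3 Two posteriors with the same response

*Proof of Theorem 4.2.* If $n<n_0$, then $\min\{D^2,\kappa\}$ is bounded and we may take $p^\sharp=p^\flat$. Otherwise apply Lemma B.1 with
$$\alpha=\theta_1,\qquad U_0=\alpha^2/2,\qquad\phi=\sqrt{1+\lambda^2\alpha^2}-1.$$
Its hypotheses hold because $|\phi'|\le\lambda$ and $0\le\phi''\le\lambda^2$. The fits agree by (ii).

Since $\lambda|\alpha|-1\le\phi\le\lambda|\alpha|$ and $\lambda\ge1$, we have $\Sigma^\flat_{11}\le C/\lambda^2$. By (iii), the density of $\alpha$ under $p^\sharp$ is at least a universal constant on $[-1,1]$. So $\Sigma^\sharp_{11}\ge c$.

A response estimator takes the same value on both posteriors, so it errs by a factor of at least $c\lambda$ on one of them. For the upper bound, use Theorem 4.1 if $D\le\sqrt\kappa$. Otherwise use $s=\kappa^{-1/2}$ and $\Sigma_{11}\in[1/\kappa,1]$. $\square$

To obtain Eq. (3), suppose that the tilt of $z$ has norm at most $\sqrt n/10$. The $z$-factor of $q_t^\flat$ is then $\nu$ translated by at most $\sqrt n/10$. The event $S>0$ requires $|y|^2>n/5$, so it requires the centered part of $y$ to have squared norm above $n/10$. By Eq. (7) this has probability at most $\epsilon$. Eq. (4) gives $W_2(q_t^\sharp,q_t^\flat)\le2\sqrt{2k}\,(\sqrt\epsilon+4n\epsilon)$, which implies Eq. (3).

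### B.4 The lower bound on underestimation

The logarithm in Theorem 3.2 comes from the following lemma.

**Lemma B.2.** *Let $X$ have a positive log-concave density on $\mathbb R$, with $\Pr(X-\mathbb EX\ge r)\le e^{-r^2/4}$ for $r\ge0$. If $\mathbb Eg(X)\ge\eta$ for some $\eta\in(0,1/e]$, then $\mathbb Eg'(X)\ge\frac15\eta\sqrt{\log(1/\eta)}$.*

*Proof.* Shifting $X$ to the left can only decrease $\mathbb Eg'(X)$, so assume $\mathbb Eg(X)=\eta$. If $b=-\mathbb EX$ is positive, then $\eta\le\mathbb EX_+\le2e^{-b^2/4}$. In every case, therefore, $\mathbb EX\ge-2\sqrt{\log(2/\eta)}$.

Put $s=5\sqrt{\log(1/\eta)}$, so that $\mathbb EX+s\ge2$. The function $\gamma(r)=\mathbb Eg(X+r)$ is log-concave, and Jensen's inequality gives $\gamma(s)\ge g(2)\ge1$. Hence
$$\frac{\mathbb Eg'(X)}{\eta}=(\log\gamma)'(0)\ge\frac{\log\gamma(s)-\log\gamma(0)}s\ge\frac{\log(1/\eta)}s.\qquad\square$$

*Proof of the lower bound in Theorem 3.2.* Let $\alpha=(\theta_1,\theta_2)$, $\xi_0=(\theta_1-\theta_2)/\sqrt2$ and $y_0=(\theta_1+\theta_2)/\sqrt2$. With $G(s)=\int_{-\infty}^sg$, define
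$$U_0=\frac k2\xi_0^2+\frac12y_0^2+G(-\sqrt k\,y_0),\qquad\phi=\lambda\,g(y_0+2).$$
These satisfy the conditions on $U_0$ and $\phi$ in Lemma B.1. If $n\ge n_0$, our posterior has potential $U^\sharp$. Otherwise it has potential $U_0+\phi$.

We first bound the true variance. On $\{y_0\le1\}$ we have $\phi\le3\lambda$. In both cases, then, the marginal of $\alpha$ is proportional to $\omega e^{-U_0}$, with $\omega\le1$ everywhere and $\omega\ge e^{-3}$ on $\{y_0\le1\}$. Under $e^{-U_0}$, the variable $y_0$ is independent of $\xi_0$, and its density on $[0,1]$ is at least the standard normal density. It follows that $\Sigma_{11}\ge c$.

By Lemma B.1(ii), $\hat\Sigma_{11}$ can be computed in both cases from the two-dimensional potential $U_0+\phi$. Let $q$ and $A$ refer to that problem. Its Hessian is at most $3kI$, and its diagonal entries in the coordinates $\theta_1,\theta_2$ are at least $k/2$. So $q$ is $(k/2)$-strongly log-concave, and $X=-\sqrt k\,y_0$ satisfies the tail bound in Lemma B.2. The identity $\mathbb E_q\nabla(U_0+\phi)=0$ gives
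$$\sqrt k\,\mathbb E_qg(X)=\mathbb E_qy_0+\lambda\,\mathbb E_qg'(y_0+2).\tag{8}$$

If $\mathbb E_qy_0\le-2/\sqrt k$, then $\mathbb E_qg(X)\ge g(2)\ge1$ by Jensen's inequality. Otherwise, for $k\ge100$, we have $\mathbb E_qy_0\ge-0.2$ and $q(y_0\ge-1)\ge0.9$. The right side of Eq. (8) is then at least $\lambda/3$. In either case $\mathbb E_qg(X)\ge\eta:=\lambda/(3\sqrt k)$, and $\eta\le1/e$.

The matrix $A$ is diagonal in the coordinates $(\xi_0,y_0)$. Its first entry is $k$, and its second is at least $k\,\mathbb E_qg'(X)$. By Lemma B.2, both are at least $\frac15k\eta\sqrt{\log(1/\eta)}$. Lemma A.1 gives $\hat\Sigma\preceq12A^{-1}$, so
$$\frac{\Sigma_{11}}{\hat\Sigma_{11}}\ge c\,\lambda\sqrt{k\log(3\sqrt k/\lambda)}\ge c\min\Big\{\kappa,\ D\sqrt{\kappa\log(e+\kappa/D^2)}\Big\}.\qquad\square$$

### B.5 The lower bound on overestimation

*Proof of the lower bound in Theorem 3.3.* Now take $\theta=z\in\mathbb R^{2n}$, with
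$$n=\min\{\lfloor D/2\rfloor,\lfloor\sqrt{\log k}\rfloor\},\qquad r=5\sqrt{(\log k)/k}\le1.$$
Define the norm $N(y)=|y_1|+|(y_2,\dots,y_n)|$, which satisfies $|y|\le N(y)\le\sqrt2|y|$. Let $K$ be the double cone $\{N\le r\}$, and let $K'$ be its closed $k^{-1/2}$-neighborhood.

Let $\Psi$ be the convolution of $\frac12\mathrm{dist}(\cdot,K')^2$ with a smooth even density supported in the ball of radius $k^{-1/2}$. Then $\Psi$ is even, vanishes on $K$, and satisfies $0\preceq\nabla^2\Psi\preceq I$. By Jensen's inequality,
$$k\Psi(y)\ge\tfrac k2\,\mathrm{dist}(y,K')^2\ge\tfrac14\big(\sqrt k\,(N(y)-r)-\sqrt2\big)_+^2.\tag{9}$$
Set $U=Q+k\Psi(y)$. Its Hessian lies between $I$ and $(k+1)I$, and $\partial_{jj}U\ge k/2$.

The solution $q$ is even by uniqueness, and it is $(k/2)$-strongly log-concave. So $\mathbb E_q|y|\le\sqrt{2n/k}$. With $q$-probability at least $1-1/k$,
$$|y|\le\sqrt{2n/k}+2\sqrt{(\log k)/k}<r/\sqrt2,$$
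and then $y$ is in the interior of $K$. For the unit vector $w=(e_1+e_2)/\sqrt2$ along $y_1$, it follows that $w^TAw\le1+k\cdot k^{-1}=2$. The constant field $w$ in Eq. (5) gives $\hat\Sigma_{11}\ge1/4$.

Under $p$, the variable $y$ has density proportional to $e^{-|y|^2/2-k\Psi}$, with normalizer at least $\mathrm{vol}(K)/e$. In polar coordinates for $N$ under Lebesgue measure, $|y_1|/N(y)$ has the $\mathrm{Beta}(1,n-1)$ law, or equals $1$ if $n=1$. Its second moment is $2/(n(n+1))$. By Eq. (9),
$$\mathbb E_py_1^2\le\frac{2er}{n+1}\int_0^\infty(s/r)^{n+1}\exp\Big(-\tfrac14\big(\sqrt k(s-r)-\sqrt2\big)_+^2\Big)ds.$$
The integral over $[0,r]$ is $r/(n+2)$. Since $n+1\le r\sqrt k$, we have $(s/r)^{n+1}\le e^{\sqrt k(s-r)}$ for $s\ge r$. The rest of the integral is therefore at most $C/\sqrt k\le Cr/n$. Thus
$$\Sigma_{11}=\tfrac12\big(\mathbb E_py_1^2+1/k\big)\le\frac{C\log k}{kn^2},\qquad\frac{\hat\Sigma_{11}}{\Sigma_{11}}\ge\frac{c\,kn^2}{\log k}.$$
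This is the claimed rate. If $D^2\ge\log(e\kappa)$, then $n^2\asymp\log k$, and both $\Sigma_{11}$ and $V_{11}$ are of order $1/k$. $\square$

## C Exponential family details

*Proof of Proposition 3.4.* Let $U$ be either example from Appendices B.4 and B.5, rescaled to lie in $\mathcal P(D,\kappa)$. By construction and Lemma B.1(i), $\partial_{jj}U\ge c\kappa$ for every $j$.

Put $P=U-\kappa|\theta|^2/2$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\chi_l(\theta)=\chi(l^{-1}\log|\theta|)$. At infinity $P=O(|\theta|^2)$ and $\nabla P=O(|\theta|)$, so uniformly in $\theta$,
$$\nabla^2(\chi_lP)=\chi_l\nabla^2P+O(1/l).$$
Extend $\chi_lP$ periodically from a cube whose interior contains its support. By Fejér's theorem, some trigonometric polynomial $P_l$ is within $1/l$ of this extension in $C^2$. Set $U_l=\kappa|\theta|^2/2+P_l$.

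Every value of $\nabla^2U_l$ is within $O(1/l)$ of a convex combination of $\kappa I$ and a value of $\nabla^2U$. For large $l$, therefore, $I/2\preceq\nabla^2U_l\preceq2\kappa I$ and $\partial_{jj}U_l\ge c\kappa/2$. Also $U_l\to U$ in $C^2$ on compact sets.

Dominated convergence gives $\Sigma_l\to\Sigma$. By Eq. (4), the MFVB solutions converge in $W_2$, so $A_l\to A$. By Lemma A.1, $\hat\Sigma_l$ and $\hat\Sigma$ are within universal factors of $A_l^{-1}$ and $A^{-1}$, respectively. The error ratios for $U_l$ are thus within a universal factor of those for $U$ when $l$ is large. The condition number has grown by a factor of at most $4$, which does not affect the rates.

Finally, $U_l$ is multilinear in the vectors of statistics
$$\big(\theta_j,\ \theta_j^2,\ \cos(r\varpi\theta_j),\ \sin(r\varpi\theta_j)\big)_{1\le r\le r_l},\qquad j=1,\dots,D,$$
where $\varpi$ is the base frequency of $P_l$ and $r_l$ is its degree. This is the form required in [4]. Small tilts by these statistics preserve strong convexity and bounded Hessians, so their variational means are differentiable by [12, Theorem 2.5]. Differentiating the fixed point as in [4] shows that their derivative matrix $J$ satisfies $(I-\tilde VH)J=\tilde V$. The statistics are affinely independent, so $\tilde V$ is invertible. Hence $J=(I-\tilde VH)^{-1}\tilde V$, and its block for $\theta$ is $\hat\Sigma_l$. $\square$
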